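\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{corl}{Corollary}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\inter}{int}
\allowdisplaybreaks

\begin{document}
\title{\textsc{A Function-Counting Theorem for Random Maxout Layers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
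A layer of $m$ generic ReLUs on $n$ inputs has exactly $\sum_{j\le n}\binom mj$ linear regions. For maxout units of rank $k\ge3$ the count depends on the weights, even when they are generic. We prove that under Gaussian initialization this dependence disappears as $m\to\infty$. There is an explicit polynomial $a(z)$ of degree $k-1$ such that, with probability tending to one, the number of regions is $1+o(1)$ times the sum of the first $n+1$ coefficients of $a(z)^m$. This holds uniformly in $n$, including the range where $n$ is proportional to $m$ and an exponentially small fraction of the activation patterns occurs. Equivalently, we determine the typical number of vertices of a Minkowski sum of Gaussian simplices in every dimension. For $m\ge n^{1+c}$ we also give a fully polynomial randomized approximation scheme that is correct on almost all layers and solves no linear programs.
\end{abstract}

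\section{Introduction}
The number of \textit{linear regions} of a piecewise-linear network is a standard measure of its expressive power~\cite{MPCB14}. For one layer of rectifier units it is given by the formula of Schl\"afli, known in learning theory as Cover's function-counting theorem~\cite{Cov65}: all generic weights give the same number. \textit{Maxout} layers~\cite{GWM13} behave differently. Their regions are the upper vertices of a Minkowski sum of Newton polytopes, and the number of these vertices varies between open sets of weights. Charisopoulos and Maragos~\cite{CM18} used this description to bound the number of regions and to count them by sampling. They left open how many vertices the Minkowski sum has when the weights are drawn from an initialization rule such as that of~\cite{HZRS15}.

We answer this question for Gaussian weights, both on average and for almost every individual layer. The paper proceeds as follows:
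\begin{enumerate}
\item We show that Cover's formula extends to random maxout layers of any fixed rank, up to a factor $1+o(1)$, once the polynomial $1+z$ is replaced by a polynomial built from the angles of a regular simplex (Theorem~\ref{thm:main}). For rank $3$, the number of regions is asymptotic to
\[
\sum_{j=0}^n\,[z^j]\Big(1+\tfrac32z+\tfrac12z^2\Big)^m .
\]
No relation between $n$ and $m$ is assumed.
\item For wide layers, we give a sampling algorithm that corrects this value to any prescribed accuracy by inspecting small groups of units (Theorem~\ref{thm:alg}).
\end{enumerate}

\subsection{Notation and terminology}
The rank $k\ge2$ is fixed. We put $d=k-1$, $D=dm$ and $[m]=\{1,\dots,m\}$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $k$ and, where it is present, on a parameter $\delta$. Euclidean norms are written $|\cdot|$. We write $\|\cdot\|$ for the operator norm of a matrix and the $L^2$ norm of a random variable, and $\|\cdot\|_1$ for the $L^1$ norm. The letter $g$ denotes a standard Gaussian vector, and $\phi,\Phi$ are the standard normal density and distribution function. Finally, $L_\nu$ is a uniformly random $\nu$-dimensional subspace of the ambient space.

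\subsection{Related Work}
Mont\'ufar, Ren and Zhang~\cite{MRZ22} improved the upper bounds of~\cite{MPCB14,CM18} to the sharp value $\sum_{j\le n}\binom mj(k-1)^j$. Tseran and Mont\'ufar~\cite{TM21} showed that generic maxout layers have at least $\sum_{j\le n}\binom mj$ regions, and that very different counts can occur with positive probability. Extending the work of Hanin and Rolnick on rectifiers~\cite{HR19}, they also bounded the expected count from above. When $n$ is a small constant multiple of $m$, these results leave a gap that is exponential in $m$.

Our formula for the mean is an instance of the classical method for random projections of polytopes~\cite{AS92,BV94}, applied to a product of simplices. The same method locates the threshold above which nearly all faces survive a projection~\cite{DT09,ALMT14}. Above that threshold the mean is close to the largest possible value, so concentration is automatic. Below it the mean is a sum of exponentially small probabilities, and it could be dominated by rare weights. Our main contribution is to rule this out. Limit theorems for Gaussian polytopes in fixed dimension, such as~\cite{BV07}, do not cover this range. We use the idea of \textit{planting} a solution, familiar from random constraint satisfaction~\cite{AC08}.

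On the algorithmic side, exact counting is \#P-hard already for one ReLU layer~\cite{SHR25}. Guo and Mousa~\cite{GM26} recently gave an approximation scheme for the regions of any hyperplane arrangement, which covers rank $2$. It relies on matroid structure that higher ranks lack. The sampler of~\cite{CM18} applies to every rank, but needs at least one sample for every two regions it reports. Our algorithm truncates the Hoeffding decomposition~\cite{Hoe48}. Exact expansions of vertex numbers over smaller Minkowski sums appear in~\cite{Wei12,MRZ22}, and truncated expansions were used for average-case counting in~\cite{EM18}.

\section{Background}
\subsection{Elements of conic geometry}
We follow~\cite{ALMT14,MT14,SW08}. The \textbf{solid angle} $\omega(K)$ of a convex cone $K$ is its standard Gaussian measure within its linear span.

\begin{defn}
The \textbf{intrinsic volume} $v_j(K)$ of a polyhedral cone $K$ is the probability that the metric projection of $g$ onto $K$ lies in the relative interior of a $j$-dimensional face. Equivalently, it is the sum over these faces of $\omega(\text{face})\,\omega(\text{normal cone})$.
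\end{defn}

Intrinsic volumes extend by continuity to all closed convex cones, and their generating polynomials multiply under direct products.

\begin{thrm}[Steiner and kinematic formulas \cite{MT14,ALMT14}]
Let $K,K'\subseteq\R^D$ be closed convex cones. For $\lambda\ge0$ and $z=(1+\lambda)^{-1/2}$,
\begin{equation}\label{eq:steiner}
\E\, e^{-\lambda\dist(g,K)^2/2}=\sum_jv_{D-j}(K)\,z^j .
\end{equation}
If $K$ is not a subspace and $Q$ is a uniformly random orthogonal map, then
\begin{equation}\label{eq:kin}
\Pb(K\cap QK'\ne\{0\})=2\sum_{i+j-D\in\{1,3,5,\dots\}}v_i(K)\,v_j(K').
\end{equation}
\end{thrm}

For polyhedral cones, the event in~\eqref{eq:kin} almost surely coincides with the event that the relative interiors meet, because the spans of the faces are in general position. Taking for $K'$ a subspace and using~\eqref{eq:steiner} gives
\begin{equation}\label{eq:hit}
\Pb(K\cap L_\nu\neq\{0\})\le2\sum_{j<\nu}v_{D-j}(K)\le 2z^{-\nu}\,\E\, e^{-\lambda\dist(g,K)^2/2}.
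\end{equation}
This bound clearly also holds when $K$ is a subspace.

\subsection{Elements of Gaussian analysis}
We use Pisier's inequality~\cite{Pis86}: $\E|Y-\E Y|\le\sqrt{\pi/2}\,\E|\nabla Y|$ for every function $Y$ in the Gaussian Sobolev space $W^{1,1}$.

Let $G=(G_{\alpha j})$ be a standard Gaussian $D\times n$ matrix. Products of Hermite polynomials in its entries form an orthonormal basis of $L^2$; see~\cite{Jan97}. Let $\Hc_r$ be the span of the products of total degree $r$. For such a product $\kappa$, we write $\kappa_\alpha$ for its degree in row $\alpha$ and $\hat p(\kappa)$ for its coefficient in a function $p$. The derivative $\partial_{\alpha j}$ has adjoint $\partial^*_{\alpha j}=G_{\alpha j}-\partial_{\alpha j}$. We have $\partial_{\alpha j}\partial^*_{\alpha j}-\partial^*_{\alpha j}\partial_{\alpha j}=1$, and operators with different indices commute. For $p\in\Hc_r$, the squared norms of the first derivatives sum to $r\|p\|^2$, and those of the second derivatives sum to $r(r-1)\|p\|^2$. Define
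\[
\mathsf C_{jj'}=\sum_\alpha\partial^*_{\alpha j}\partial_{\alpha j'},\quad
\Delta_{jj'}=\sum_\alpha\partial_{\alpha j}\partial_{\alpha j'},\quad
\mathsf B_{\alpha\alpha'}=\sum_j\partial^*_{\alpha j}\partial_{\alpha'j},\quad
\mathsf R_{\alpha\alpha'}=\mathsf B_{\alpha\alpha'}-\mathsf B_{\alpha'\alpha}.
\]
The operator $\mathsf R_{\alpha\alpha'}$ generates the rotations of rows $\alpha$ and $\alpha'$. For a unit vector $v\in\R^n$, let $\mathsf P_v$ be conditional expectation given $G(I-vv^\top)$, and let $\mathsf P$ be the average of $\mathsf P_v$ over the sphere. Then $\mathsf P$ is positive semidefinite, preserves each $\Hc_r$, and is a contraction in $L^1$ and $L^2$.

\begin{lem}\label{lem:ops}
For $p\in\Hc_r$ and $\alpha\ne\alpha'$,
\begin{align}
\textstyle\sum_{j,j'}\|\mathsf C_{jj'}p\|^2&\le r(n+r)\|p\|^2,\label{eq:op1}\\
\textstyle\sum_{\alpha<\alpha'}\|\mathsf R_{\alpha\alpha'}p\|^2&\ge r(D-r)\|p\|^2-\textstyle\sum_{j,j'}\|\Delta_{jj'}p\|^2,\label{eq:op2}\\
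\|\mathsf R_{\alpha\alpha'}p\|^2&\le2\textstyle\sum_\kappa\hat p(\kappa)^2(\kappa_\alpha+\kappa_{\alpha'}+2\kappa_\alpha\kappa_{\alpha'}),\label{eq:op3}\\
\ip{p,(I-\mathsf P)p}&\ge\frac r{2n+3r}\,\|p\|^2.\label{eq:op4}
\end{align}
\end{lem}
\begin{proof}
Assume $\|p\|=1$ and put $X=\sum\ip{\partial_{\alpha j}\partial_{\alpha'j'}p,\partial_{\alpha j'}\partial_{\alpha'j}p}$, summed over all four indices. By Cauchy--Schwarz, $|X|\le r(r-1)$. The commutation rule gives
\[
\sum\|\mathsf C_{jj'}p\|^2=nr+X,\qquad\sum\|\mathsf B_{\alpha\alpha'}p\|^2=Dr+X,
\]
\[
\sum\ip{\mathsf B_{\alpha\alpha'}p,\mathsf B_{\alpha'\alpha}p}=r+\sum\|\Delta_{jj'}p\|^2,
\]
with sums over ordered pairs. This proves~\eqref{eq:op1} and~\eqref{eq:op2}. If $p$ has degrees $s,s'$ in rows $\alpha,\alpha'$, the same calculation gives $\|\mathsf B_{\alpha\alpha'}p\|^2\le s'+ss'$. Different pairs $(s,s')$ have orthogonal images, and~\eqref{eq:op3} follows.

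The operator $\mathsf C_v=\sum v_jv_{j'}\mathsf C_{jj'}$ multiplies by the degree in $Gv$, and $\mathsf P_v$ is the projection onto its kernel. Hence
\[
r/n=\E_v\ip{p,\mathsf C_vp}=\E_v\ip{(I-\mathsf P_v)p,\mathsf C_vp}.
\]
The fourth moments of $v$ and~\eqref{eq:op1} give $\E_v\|\mathsf C_vp\|^2\le(r^2+2r(n+r))/n^2$. Now Cauchy--Schwarz yields~\eqref{eq:op4}.
\end{proof}

\section{Linear Regions of Random Maxout Layers}
A \textbf{Gaussian maxout layer} consists of $m$ units
\[
x\mapsto\max_{s\in[k]}\,(w_{is}^\top x+b_{is}),\qquad x\in\R^n,\quad i\in[m],
\]
whose weights are i.i.d.\ centered Gaussians. The biases either all vanish, or are i.i.d.\ centered Gaussians of any positive variance, independent of the weights. Let $N$ be the number of linear regions. It equals the number of vertices on the upper hull of the Minkowski sum of the Newton polytopes $\mathrm{conv}\{(b_{is},w_{is}):s\in[k]\}$; without biases, all vertices count~\cite{CM18,MRZ22}.

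\subsection{Newton polytopes and random subspaces}
Only differences between the arguments of a unit matter. We therefore identify $\R^d$ with $\{t\in\R^k:\sum_st_s=0\}$, and $\R^D$ with the product of $m$ such blocks. The symmetric group $S_k$ acts on $\R^d$. It fixes no nonzero vector, and its only invariant bilinear forms are the multiples of the inner product.

For $\emptyset\ne F\subseteq[k]$ and $s\in F$, put $\dim F=|F|-1$ and
\begin{gather*}
K_F=\{t\in\R^d:t_{s'}=\max t\ \text{ for all }s'\in F\},\\
T_{F,s}=\mathrm{cone}\{e_{s'}-e_s:s'\in F\},\qquad U_F=\mathrm{span}\,T_{F,s}.
\end{gather*}
The cones $K_s:=K_{\{s\}}$ are the normal cones of a regular simplex. The faces of $K_s$ are the cones $K_F$ with $s\in F$. The face $K_F$ spans $U_F^\perp$ and has normal cone $T_{F,s}$.

\begin{defn}
Let $\beta_F=\sum_{s\in F}\omega(T_{F,s})$. The \textbf{angle polynomial} of rank $k$ is
\[
a(z)=\sum_{j=0}^da_jz^j:=\sum_F\omega(K_F)\,\beta_F\,z^{\dim F}=\sum_{s\in[k]}\sum_jv_{d-j}(K_s)\,z^j.
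\]
We write $A_j=[z^j]\,a(z)^m$ and $M(\nu,m)=2(A_{\nu-1}+A_{\nu-3}+\cdots)$.
\end{defn}

All $a_j$ are positive, $a_0=1$ and $a(1)=k$. For $k=2$ we get $1+z$, and for $k=3$ we get $1+\frac32z+\frac12z^2$. We abbreviate $M(\nu)=M(\nu,m)$.

For $\sigma\in[k]^m$ and a \textit{tie pattern} $F=(F_1,\dots,F_m)$, we define $K_\sigma$, $K_F$, $T_{F,\sigma}$, $U_F$ and $\beta_F$ as products over the blocks, and put $\dim F=\sum_i\dim F_i$. Thus
\[
A_j=\sum_\sigma v_{D-j}(K_\sigma)=\sum_{\dim F=j}\omega(K_F)\,\beta_F .
\]
For a subspace $L\subseteq\R^D$, let $N(L)$ be the number of $\sigma$ with $L\cap\inter K_\sigma\ne\emptyset$. For $0\ne u\in L$, let $N^+(L,u)$ count those $\sigma$ for which this intersection contains a point with $\ip{u,x}>0$. By convexity,
\begin{equation}\label{eq:halves}
N^+(L,u)+N^+(L,-u)=N(L)+N(L\cap u^\perp).
\end{equation}
After rescaling, the parameters of the layer form a standard Gaussian $D\times\nu$ matrix $G$. Without biases, $\nu=n$ and $N=N(\im G)$. With biases, $\nu=n+1$, and $N$ counts the $\sigma$ such that $Gx\in\inter K_\sigma$ for some $x$ with $x_\nu>0$. Formulas~\eqref{eq:kin} and~\eqref{eq:halves} now give the mean:
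\begin{equation}\label{eq:mean}
\E N=M(n)\ \text{ without biases},\qquad \E N=\frac{M(n+1)+M(n)}2=\sum_{j=0}^nA_j\ \text{ with biases}.
\end{equation}
Our main result says that almost every layer attains this value.

\begin{thrm}\label{thm:main}
Fix $k\ge2$. For Gaussian maxout layers of rank $k$, with or without biases,
\[
\lim_{m\to\infty}\ \sup_{n\ge1}\ \E\Big|\frac N{\E N}-1\Big|=0 .
\]
More precisely:
\begin{itemize}
\item[(a)] There is $C_0=C_0(k)\ge2$ such that $\Var N\le2\rho\,(\E N)^2$ whenever $\rho:=C_0n/m\le\frac12$.
\item[(b)] For every $\delta>0$ there is $C$ such that $\E|N-\E N|\le Cm^{-1/40}\,\E N$ whenever $n\ge\delta m$.
\end{itemize}
\end{thrm}

The limit follows from (a) and (b) by letting $\delta\to0$. The numbers $a_j/k$ form a probability distribution on $\{0,\dots,d\}$. Let $\mu<d$ be its mean and $\varsigma^2$ its variance. Then $k^{-m}\sum_{j\le n}A_j$ is the probability that a sum of $m$ independent samples from it is at most $n$. Cram\'er's theorem and the central limit theorem therefore give the following.

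\begin{corl}
For layers with biases, the following limits hold in probability as $m\to\infty$.
\begin{itemize}
\item If $n/m\to\tau>0$, then $m^{-1}\log N\to\min_{0<z\le1}\,(\log a(z)-\tau\log z)$.
\item If $(n-\mu m)/(\varsigma\sqrt m)\to t$, then the fraction $N/k^m$ of realized patterns tends to $\Phi(t)$.
\item For any $n=n(m)$, the ratio of the numbers of vertices on the upper and lower hulls of the Minkowski sum tends to $1$.
\end{itemize}
\end{corl}

For example, $\mu=5/6$ when $k=3$. The last statement follows by reversing the signs of the biases. It is an asymptotic substitute for the central symmetry that~\cite{CM18} could use for ReLU layers only.

We prove (a) in Section~\ref{sec:groups}. For (b) we split $N$ by Hermite degree. The low degrees are small because of the symmetries of the layer. The high degrees are controlled by showing that two typical regions point in nearly orthogonal directions. We first record some facts about the coefficients. We call $\delta m\le n\le\mu m+\sqrt m\log m$ the \textbf{central range}.

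\begin{lem}\label{lem:coef}
For $\nu,m\ge1$, $M(\nu,m)$ is nondecreasing in both arguments, and
\begin{equation}\label{eq:ratio}
M(\nu-1)\le C\frac\nu m\,M(\nu),\qquad M(\nu+1)\le C\Big(1+\frac m\nu\Big)M(\nu).
\end{equation}
For $n$ in the central range and $m$ large, there is $\lambda\in[m^{-1/2},C]$ such that $z=(1+\lambda)^{-1/2}$ satisfies
\begin{equation}\label{eq:saddle}
z^{-n}a(z)^m\le m^CM(n).
\end{equation}
\end{lem}
\begin{proof}
Monotonicity follows from~\eqref{eq:mean}. The number $A_j$ is the total weight $\prod_ia_{j_i}$ of the vectors in $\{0,\dots,d\}^m$ with sum $j$. Changing one entry by $1$ changes the weight by a bounded factor. A vector with sum $j$ can be lowered in between $j/d$ and $j$ ways. A vector with sum $j-1$ can be raised in between $m-j+1$ and $m$ ways. Hence
\[
c\,(m-j+1)A_{j-1}\le jA_j\le CmA_{j-1}.
\]
This gives the first bound in~\eqref{eq:ratio} for $\nu\le m/2$, and monotonicity gives it otherwise. The second follows from $M(\nu+1)=2A_\nu+M(\nu-1)$.

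Suppose $n-1\le\mu m$. Choose $z_*\in[c,1]$ so that the distribution $a_jz_*^j/a(z_*)$ has mean $(n-1)/m$. The local central limit theorem, which is uniform over this compact family, gives $A_{n-1}\ge cm^{-1/2}z_*^{1-n}a(z_*)^m$. Take $\lambda=\max(z_*^{-2}-1,m^{-1/2})$. The function $s\mapsto m\log a(e^s)-(n-1)s$ is stationary at $\log z_*$ and has second derivative at most $Cm$. So passing from $z_*$ to $z$ costs a bounded factor.

If $n-1>\mu m$, take $\lambda=m^{-1/2}$. The same Taylor expansion at $s=0$ gives $z^{-n}a(z)^m\le Cmk^m$, while $M(n)\ge A_{\lfloor\mu m\rfloor}\ge cm^{-1/2}k^m$.
\end{proof}

\subsection{The influence of a group of units}\label{sec:groups}
Let $\Omega=\R^\nu$ without biases, and $\Omega=\{x\in\R^\nu:x_\nu\ge0\}$ with biases. For $S\subseteq[m]$, let $G_S$ consist of the blocks of $G$ in $S$. For $\sigma\in[k]^S$, put $R_\sigma=\{x\in\Omega:G_Sx\in K_\sigma\}$. Almost surely, any $\nu$ or fewer of the constraints defining $R_\sigma$ are linearly independent. In particular, $R_\sigma$ is either $\{0\}$ or full-dimensional. For $j<\nu$, put $V_j(G_S)=\sum_\sigma v_{\nu-j}(R_\sigma)$.

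\begin{prop}\label{prop:cond}
For every $S\subseteq[m]$,
\begin{equation}\label{eq:cond}
\E[N\mid G_S]=\sum_{j=0}^{\nu-1}V_j(G_S)\,M(\nu-j,m-|S|).
\end{equation}
Moreover, $V_j$ is a sum of bounded functions that each depend on at most $j$ units.
\end{prop}
\begin{proof}
Suppose $S\ne[m]$. The remaining units divide $\R^\nu$ into cones $K$, and the law of this subdivision is rotation invariant. By~\eqref{eq:kin},
\[
\Pb(R_\sigma\cap QK\ne\{0\})=\sum_{i\ge1}v_i(R_\sigma)\,\Pb(L_i\cap K\ne\{0\}).
\]
The sum of the last probability over $K$ has expectation $M(i,m-|S|)$, which proves~\eqref{eq:cond}. If $S=[m]$, then~\eqref{eq:cond} follows from the identity $2\sum_{i\text{ odd}}v_i(R_\sigma)=1$ for $R_\sigma\ne\{0\}$, which is~\eqref{eq:kin} with $K'=\R^\nu$.

A face of codimension $j<\nu$ has exactly $j$ tight constraints. They come from a set $S'$ of at most $j$ units, and possibly from $\Omega$. The normal cone of the face depends only on these constraints. Summing the solid angle of the face over the labels of the units in $S\setminus S'$ gives the solid angle of the corresponding face for $S'$. This proves the second claim.
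\end{proof}

Put $f=N/\E N$. Let $w(\ell,r)$ be the sum of $\hat f(\kappa)^2$ over the Hermite products $\kappa$ of degree $r$ that involve exactly $\ell$ units.

\begin{prop}\label{prop:groups}
No product with $\hat f(\kappa)\ne0$ has degree exactly $1$ in a unit. We have $w(\ell,r)=0$ if $r<2\ell$ or $\ell\ge\nu$. For $1\le\ell\le t\le\nu$,
\begin{equation}\label{eq:groups}
\sum_{r\ge2t}w(\ell,r)\le C^t\Big(\frac\nu m\Big)^{\ell}\Big(\frac t\nu\Big)^{t-\ell}.
\end{equation}
\end{prop}
\begin{proof}
The function $f$ is invariant under $S_k$ acting on any one block, and $S_k$ fixes no nonzero vector. This proves the first claim and the vanishing for $r<2\ell$. Fix $S$ with $|S|=\ell$. Products that involve exactly the units in $S$ have the same coefficients in $N$ and in $\E[N\mid G_S]$. By Proposition~\ref{prop:cond}, they are orthogonal to $V_j$ for $j<\ell$. This proves the vanishing for $\ell\ge\nu$.

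We next approximate $V_j$ by a polynomial. Let $W=G_S/\sqrt\nu$, with the extra row $e_\nu^\top$ if there are biases. It has $q\le d\ell+1$ rows. Put $\Sigma=WW^\top=I+X$. Each $R_\sigma$ is the preimage under $W$ of a fixed simplicial cone in $\R^q$. If $\Sigma$ is invertible, then up to a subspace factor $R_\sigma$ is isometric to the image of that cone under $\Sigma^{-1/2}$. Hence $V_j$ is a sum of at most $k^\ell2^q$ products of two solid angles, each of the form
\[
(2\pi)^{-p/2}(\det H)^{1/2}\int_Te^{-x^\top Hx/2}\,dx.
\]
Here $T$ is a fixed cone of some dimension $p\le q$, and $H$ is the compression of $\Sigma$ or $\Sigma^{-1}$ to its span. For complex symmetric $X$ with $\|X\|<\frac14$ we have $\|H-I\|<\frac13$, so this expression is holomorphic in $X$ and bounded by $2^{p/2}$. By Cauchy's estimate, the Taylor term of $V_j$ of degree $i$ is at most $C^\ell(4\|X\|)^i$.

Let $P_j$ be the sum of the Taylor terms of degree less than $t$. Then
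\[
|V_j-P_j|\le C^t\|X\|^t\quad\text{almost surely}.
\]
For $\|X\|\le\frac18$ this is the tail of the series. For $\|X\|>\frac18$ it follows from $0\le V_j\le k^\ell$ and the bounds on the terms of $P_j$. By the standard bounds on Gaussian singular values~\cite{DS01}, $\|X\|\le C(\tau+\tau^2)$ with probability at least $1-4e^{-s^2/2}$, where $\tau=(\sqrt q+s)/\sqrt\nu$. Since $\ell\le t\le\nu$, we obtain $\E(V_j-P_j)^2\le(Ct/\nu)^t$.

The polynomial $P_j$ has degree less than $2t$ in $G$, so it contributes nothing to~\eqref{eq:groups}. Only the terms with $\ell\le j\le q$ in~\eqref{eq:cond} matter. By~\eqref{eq:ratio}, their coefficients are at most $M(\nu-\ell)\le(C\nu/m)^\ell\,\E N$. Summing over the at most $(em/\ell)^\ell$ sets $S$ bounds the left side of~\eqref{eq:groups} by
\[
C^t\Big(\frac m\ell\Big)^\ell\Big(\frac\nu m\Big)^{2\ell}\Big(\frac t\nu\Big)^t .
\]
The claim follows from $(t/\ell)^\ell\le e^t$.
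\end{proof}

Taking $t=\ell$ gives, for a suitable $C_0$ and $\rho=C_0n/m$,
\begin{equation}\label{eq:geometric}
\sum_rw(\ell,r)\le\rho^\ell\qquad(\ell\ge1).
\end{equation}
Summing over $\ell$ proves Theorem~\ref{thm:main}(a).

For narrower layers $\rho>1$, and~\eqref{eq:geometric} gives nothing. The obstacle is the products with $r\approx2\ell$, in which almost every unit involved has degree $2$. We show that their sum is nearly invariant under rotations of $\R^D$. Since $N$ depends only on $\im G$, such a component has to be small.

\begin{prop}\label{prop:low}
Consider a layer without biases, with $n$ in the central range and $m$ large. Let $f_r$ be the component of $f$ in $\Hc_r$. There is a constant $\delta_1>0$ such that
\[
\sum_{1\le r\le\delta_1m}\|f_r\|^2\le C/m .
\]
\end{prop}
\begin{proof}
Put $w_r=\|f_r\|^2$. We have $f(GH)=f(G)$ for every invertible $n\times n$ matrix $H$. Taking $H=-I$ shows that $w_r=0$ for odd $r$. Differentiating at $H=I$ against polynomial test functions gives
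\[
0=\sum_\alpha G_{\alpha j}\partial_{\alpha j'}f=(\mathsf C_{jj'}+\Delta_{jj'})f,\qquad\text{that is,}\qquad\Delta_{jj'}f_r=-\mathsf C_{jj'}f_{r-2}.
\]
By~\eqref{eq:op1} and~\eqref{eq:op2},
\begin{equation}\label{eq:lower}
\sum_{\alpha<\alpha'}\|\mathsf R_{\alpha\alpha'}f_r\|^2\ge r(D-r)\,w_r-(r-2)(n+r)\,w_{r-2}.
\end{equation}

For an upper bound, let rows $\alpha,\alpha'$ belong to units $i,i'$, possibly equal. Consider the part of $f_r$ whose total degree in the units $\{i,i'\}$ is at most $2$. By $S_k$-invariance in each block, its quadratic terms are built from inner products of columns within one block. By invariance under exchanging $i$ and $i'$, the two blocks have equal coefficients. This part is therefore invariant under all rotations of the rows of these units, and $\mathsf R_{\alpha\alpha'}$ annihilates it. We apply~\eqref{eq:op3} to the remaining part.

Fix a product $\kappa$ of degree $r$ that involves $\ell$ units, and sum its contributions over the pairs $\alpha<\alpha'$. The terms $4\kappa_\alpha\kappa_{\alpha'}$ total at most $2r^2$. The units of degree at least $3$ carry total degree at most $3(r-2\ell)$, and each of their rows occurs in at most $D$ pairs. A row in a unit of degree $2$ contributes only when paired with another unit involved in $\kappa$, so it occurs in at most $d\ell\le dr/2$ pairs. Hence
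\begin{equation}\label{eq:upper}
\sum_{\alpha<\alpha'}\|\mathsf R_{\alpha\alpha'}f_r\|^2\le\sum_\ell\big(6D(r-2\ell)+(d+2)r^2\big)\,w(\ell,r).
\end{equation}
For $\eta>0$, let $w^*_r$ be the sum of $w(\ell,r)$ over those $\ell$ with $r-2\ell\ge\eta r$. Compare~\eqref{eq:lower} with~\eqref{eq:upper}, divide by $r$, and sum over $2\le r\le\delta_1m$. The term $w_0$ has coefficient zero, so
\[
\big(D-n-6\eta D-(d+4)\delta_1m\big)\sum_{2\le r\le\delta_1m}w_r\le6D\sum_{2\le r\le\delta_1m}w_r^* .
\]
Since $\mu<d$, the bracket is at least $cm$ when $\eta$ and $\delta_1$ are small. Fix such an $\eta$. By~\eqref{eq:groups}, $w_{2t}^*\le C^t(t/n)^{\max(1,\eta t)}$. Decrease $\delta_1$ so that $C(t/n)^{\eta/2}\le\frac12$ for $t\le\delta_1m$. Then $w^*_{2t}\le2^{-t}\,t/n$ for $t\ge2/\eta$, and each of the boundedly many other terms is $O(1/n)$.
\end{proof}

\subsection{An inequality for a single unit}
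For $t\in\R^d$, the quantity
\[
\chi_\lambda(t)=\sum_{s\in[k]}e^{-\lambda\dist(t,K_s)^2/2}
\]
is a soft count of the arguments of a unit that are close to being the largest. By~\eqref{eq:steiner}, $\E\chi_\lambda(g)=a(z)$ for $z=(1+\lambda)^{-1/2}$. The key fact is that every shift of the arguments lowers this count.

\begin{prop}\label{prop:shift}
For every $\Lambda$ there is $c=c(k,\Lambda)>0$ such that, for $0<\lambda\le\Lambda$ and $b\in\R^d$,
\[
\E\chi_\lambda(g+b)\le a(z)\exp\big(-c\lambda\min(|b|^2,1)\big).
\]
\end{prop}
\begin{proof}
Write $\bar\chi(b)=\E\chi_\lambda(g+b)$. For $F\subseteq[k]$ with $\dim F=j$, define
\[
\gamma_F(b)=(2\pi)^{-\frac{d-j}2}\int_{K_F}e^{-|h-b|^2/2}\,dh,\qquad
\beta_F(v)=\sum_{s\in F}(2\pi)^{-\frac j2}\int_{T_{F,s}}e^{\ip{v,y}-|y|^2/2}\,dy,
\]
and put $\Psi(b,v)=\sum_Fz^{\dim F}\gamma_F(b)\beta_F(v)$. This function is convex in $v$. For fixed $s$, the sets $K_F+T_{F,s}$ with $s\in F$ tile $\R^d$. At a point $h+y$ of such a set, $\frac12\dist(\cdot,K_s)^2$ has value $\frac12|y|^2$ and gradient $y$. Rescaling $y$ by $z$ gives
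\begin{equation}\label{eq:psi}
\bar\chi(b)=\Psi(b,zb),\qquad\nabla\bar\chi(b)=-\lambda z\,\nabla_v\Psi(b,zb).
\end{equation}

\textit{Step 1: a bound for $\Psi(b,0)$.} Restore the direction $(1,\dots,1)$ of $\R^k$, and parametrize $K_F$ by the common value $t$ of the coordinates in $F$. With $c_j=\sqrt{j+1}\,(2\pi)^{j/2}$, this gives
\[
\gamma_F(b)=c_j\int_\R\prod_{s\in F}\phi(t-b_s)\prod_{s\notin F}\Phi(t-b_s)\,dt .
\]
Put $r_s=(\phi/\Phi)(t-b_s)$ and $u=\prod_s\Phi(t-b_s)$, so that $du=u\sum_sr_s\,dt$. Let $\bar r$ be the mean of the $r_s$, and let $e_{j+1}$ denote the elementary symmetric polynomial. Maclaurin's inequality gives
\[
\sum_{\dim F=j}\gamma_F(b)=c_j\int_0^1\frac{e_{j+1}(r_1,\dots,r_k)}{k\bar r}\,du\le\frac{c_j}k\binom k{j+1}\int_0^1\bar r^{\,j}\,du .
\]
Define $\psi$ by $\psi(-\log\Phi(x))=(\phi/\Phi)(x)$. Its derivative at $-\log\Phi(x)$ equals $x+(\phi/\Phi)(x)$. This increases with $x$, since its $x$-derivative is the variance of a standard Gaussian conditioned to lie below $x$. So $\psi$ is concave, and Jensen's inequality gives $\bar r\le\psi(-k^{-1}\log u)$. Both inequalities are equalities at $b=0$. Thus $\sum_{\dim F=j}\gamma_F(b)$ is largest at $b=0$, for every $j$. The number $\beta_F(0)=\beta_F$ depends only on $\dim F$, and $\gamma_{[k]}(b)=e^{-|b|^2/2}$. Therefore
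\begin{equation}\label{eq:psi0}
\Psi(b,0)\le a(z)-a_dz^d\big(1-e^{-|b|^2/2}\big).
\end{equation}

\textit{Step 2: small $b$.} By $S_k$-invariance, $\nabla\bar\chi(0)=0$ and the Hessian at $0$ is a multiple of the identity. Differentiating $\E\chi_\lambda(\sqrt\tau g)=a((1+\lambda\tau)^{-1/2})$ at $\tau=1$ shows that its trace is $-\lambda z^3a'(z)\le-c\lambda$. Since $0\le k-\chi_\lambda(t)\le k\lambda|t|^2/2$, differentiating the Gaussian density bounds the third derivatives of $\bar\chi$ by $C\lambda$ on the unit ball. So there is a constant $r_0>0$ such that $\bar\chi(b)\le a(z)-c\lambda|b|^2$ for $|b|\le r_0$.

\textit{Step 3: large $b$.} Suppose that $|b|\ge r_0$ and $\ip{b,\nabla\bar\chi(b)}\ge0$. By convexity and~\eqref{eq:psi},
\[
\Psi(b,0)\ge\Psi(b,zb)-z\ip{b,\nabla_v\Psi(b,zb)}\ge\bar\chi(b).
\]
By~\eqref{eq:psi0}, there is $c'>0$ such that $\bar\chi(b)\le a(z)-c'\lambda$ at all such points. By Step 2, we may choose $c'$ so that this also holds on the sphere $|b|=r_0$. Along a ray leaving that sphere, $\bar\chi$ is strictly decreasing wherever it exceeds $a(z)-c'\lambda$. Hence it never exceeds this value. Since $a(z)\le k$, Steps 2 and 3 give the stated bound.
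\end{proof}

\subsection{Typical regions are nearly orthogonal}
From here to the end of Section 3, unless stated otherwise, $n$ lies in the central range and $m$ is large. We take $\lambda$ and $z$ from Lemma~\ref{lem:coef} and put $\eps=m^{-1/8}$. Note that $\lambda\eps^2m\ge m^{1/4}$.

Let $L_-\subset L\subset\R^D$ be a uniformly random pair of subspaces of dimensions $\nu-2$ and $\nu$, where now $\nu$ is any integer with $2\le\nu\le n+1$. Suppose that $\inter K_\sigma$ meets $L$, and consider the image of $K_\sigma\cap L$ in the plane $L/L_-$. It is the whole plane exactly when $\inter K_\sigma$ meets $L_-$. Otherwise, almost surely, it is a pointed sector, and each of its two boundary rays is the image of a unique extreme ray of $K_\sigma\cap L$.

\begin{defn}
A \textbf{tangency} $\tau$ consists of such a pattern $\sigma$ together with a unit vector $x_\tau$ on one of these two extreme rays. The number of tangencies is $\Tc=2\,(N(L)-N(L_-))$.

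Given a constant $B$, a vector $h\in\R^D$ is \textbf{regular} if $|h|^2\le Bm$, at least $m/B$ of its blocks have norm at least $1/B$, and any two of the $k$ coordinates in a block are either equal or differ by at least $e^{-m^2}$.
\end{defn}

The next lemma says that conditioning on a tangency does no more than plant one vector and add two random dimensions.

\begin{lem}\label{lem:tang}
Let $\Upsilon(L,h)\in[0,k^m]$ be nondecreasing in the subspace $L$ and depend on $h$ only through the line $\R h$. If the constant $B$ is large enough, then
\[
\E\sum_\tau\Upsilon(L,x_\tau)\le4A_{\nu-1}\sup_{h\text{ regular}}\E\,\Upsilon(\R h+L_{\nu+2},h)+e^{-m}.
\]
\end{lem}
\begin{proof}
Write $L=\im G$ for a Gaussian $D\times\nu$ matrix whose first $\nu-2$ columns span $L_-$. By general position, each $x_\tau$ lies in the relative interior of a face $K_F$ with $\dim F=\nu-1$. Some nonzero functional on $L$ vanishes on $L_-$ and at $x_\tau$, and is nonpositive on $K_\sigma\cap L$. By Farkas' lemma it is given by a nonzero vector in $T_{F,\sigma}\cap L_-^\perp$.

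Fix $F$ with $\dim F=\nu-1$ and put $U=U_F$. Split $G$ into its parts $G_U$ and $G_\perp$ with values in $U$ and $U^\perp$. Let $x$ and $y$ be unit vectors spanning the lines $\ker G_U$ and $U\cap L_-^\perp$, with independent random signs. Both lines are determined by $G_U$. Put $h=Gx=G_\perp x$. Then $y$ is uniform on the sphere of $U$, and $h$ is standard Gaussian in $U^\perp$ and independent of $y$. Accounting for the two signs,
\begin{equation}\label{eq:tangsum}
\E\sum_\tau\Upsilon(L,x_\tau)\le4\sum_{\dim F=\nu-1}\ \sum_{\sigma\in F_1\times\dots\times F_m}\E\big[\mathbf 1_{h\in K_F}\mathbf 1_{y\in T_{F,\sigma}}\Upsilon(L,h)\big].
\end{equation}

We claim that, on a larger probability space, $L\subseteq\R h+L_{\nu+2}$ with $L_{\nu+2}$ independent of $(h,y)$. Let $\tilde G=G(I-xx^\top)+h'x^\top$, where $h'$ is a fresh standard Gaussian vector in $U^\perp$. Then $\tilde G$ is a standard Gaussian matrix with the same $y$, the pair $(\tilde G,y)$ is independent of $h$, and $L\subseteq\R h+\im\tilde G$.

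Now condition on $y$, and let $G'$ consist of the first $\nu-2$ columns of $\tilde G$. The part $G'_\perp$ is standard Gaussian and independent of $G'_U$. The part $G'_U$ maps $\R^{\nu-2}$ to $U\cap y^\perp$. Its law is invariant under orthogonal maps on both sides, and its singular values are those of a Gaussian $(\nu-1)\times(\nu-2)$ matrix. We can generate this law as follows. Let $\hat G$ have $\nu-1$ independent standard Gaussian columns in $y^\perp$. Then $\hat G_U$ is a Gaussian $(\nu-2)\times(\nu-1)$ matrix, so its singular values have the required law. If $O$ is a uniformly random isometry of $\R^{\nu-2}$ onto $(\ker\hat G_U)^\perp$, then $\hat GO$ is distributed as $G'$. Hence $\im G'$ lies in a uniform $(\nu-1)$-dimensional subspace of $y^\perp$. That subspace can be realized as $L_\nu\cap y^\perp$, with $L_\nu$ independent of $y$. Adding the last two columns of $\tilde G$ to $L_\nu$ proves the claim.

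By the claim, regular vectors $h$ contribute to~\eqref{eq:tangsum} at most $4\sum_F\omega(K_F)\beta_F=4A_{\nu-1}$ times the supremum. The other vectors contribute at most $C^m\max_F\Pb(h\text{ is not regular})$. Since $\mu<d$, at least $cm$ blocks of $U^\perp$ are nonzero, and each of the corresponding blocks of $h$ has norm below $1/B$ with probability at most $1/B$. A difference of two coordinates in a block either vanishes identically or is Gaussian with variance at least $1$. For large $B$, the probability that $h$ is not regular is therefore at most
\[
2^{D/2}e^{-Bm/4}+2^mB^{-cm/2}+k^2m\,e^{-m^2}.
\]
This is less than $(eC)^{-m}$ when $B$ and $m$ are large.
\end{proof}

We fix this $B$. Planting a regular vector creates few additional regions, and almost none close to that vector.

\begin{lem}\label{lem:plant}
Let $N_h(L)$ be the number of $\sigma$ such that $L\cap\inter K_\sigma$ contains a point $x$ with $|\ip{h,x}|>\eps|h||x|$. For every regular $h$,
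\[
\E N(\R h+L_{n+3})\le m^CM(n),\qquad\E N_h(\R h+L_{n+3})\le e^{-cm^{1/4}}M(n).
\]
\end{lem}
\begin{proof}
For the first bound let $\Gamma=\R^D$. For the second, let $\Gamma$ be either of the convex cones $\{x:\pm\ip{h,x}\ge\eps|h||x|\}$, and add the two estimates. The conditions on $x$ are open, so we may take $x\notin\R h$. Then $L_{n+3}$ meets $(K_\sigma\cap\Gamma)+\R h$ nontrivially. By~\eqref{eq:hit}, the expected count is at most
\begin{equation}\label{eq:supbound}
Cz^{-n}\sum_\sigma\E\,\sup_{\theta\in\R}\,e^{-\lambda\dist(g+\theta h,\,K_\sigma\cap\Gamma)^2/2}.
\end{equation}

\textit{Step 1: discretization.} The event $|g|>m$ contributes at most $k^me^{-m^2/4}$ to the sum, which is negligible. Assume $|g|\le m$, and let
\[
\Theta=\{0\}\cup\{\pm m^{-2}(1+m^{-2})^i:0\le i\le m^5\},
\]
with largest element $\theta_{\max}\ge e^{2m^2}$. The distance in~\eqref{eq:supbound} is a convex, $|h|$-Lipschitz function of $\theta$, and is at most $m$ at $\theta=0$. Only values of $\theta$ where it is at most $m$ matter. If $|\theta|\le\theta_{\max}$, rounding $\theta$ towards zero to a point of $\Theta$ increases the distance by at most $1/m$, and its square by at most $3$.

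Suppose instead that $\theta>\theta_{\max}$; the case $\theta<-\theta_{\max}$ is symmetric. The gap condition on $h$ forces $h\in K_\sigma$, as otherwise the distance would exceed $m$. The projection $p$ of $g$ onto $K_\sigma+\R h$ satisfies the constraints of $K_\sigma$ that are tight at $h$, and $|p|\le m$. By the gap condition, $p+\theta_{\max}h\in K_\sigma$. So $\dist(g+\theta h,K_\sigma)$ attains its minimum at $\theta_{\max}$.

Let $c_1>0$ be a small constant. Put $\Gamma_\theta=\Gamma$ for $|\theta|\le c_1\eps$, and $\Gamma_\theta=\R^D$ otherwise. We have shown that, up to the negligible term, \eqref{eq:supbound} is at most
\[
Cz^{-n}a(z)^m\sum_{\theta\in\Theta}I(\theta),\qquad I(\theta):=a(z)^{-m}\sum_\sigma\E\,e^{-\lambda\dist(g+\theta h,\,K_\sigma\cap\Gamma_\theta)^2/2}.
\]

\textit{Step 2: dropping $\Gamma$.} Without $\Gamma_\theta$ the sum factorizes over the blocks. Proposition~\ref{prop:shift} and regularity give
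\[
I(\theta)\le\prod_i\frac{\E\chi_\lambda(g_i+\theta h_i)}{a(z)}\le e^{-c\lambda m\min(\theta^2,1)}.
\]
Together with~\eqref{eq:saddle}, this proves the first bound. It also shows that $I(\theta)\le e^{-cm^{1/4}}$ for $|\theta|>c_1\eps$.

\textit{Step 3: small $\theta$.} Let $\Qb$ be the law on pairs $(\sigma,t)$ that weights the standard Gaussian measure in $t$ by $a(z)^{-m}e^{-\lambda\dist(t,K_\sigma)^2/2}$. Let $p$ be the projection of $t$ onto $K_\sigma$. Under $\Qb$ the blocks $(t_i,p_i)$ are i.i.d., and they are centered by $S_k$-invariance. They are uniformly subgaussian, because $|p_i|\le|t_i|$ and the density of $t_i$ is at most $k$ times the Gaussian density. Also $\Qb(|p_i|\ge1)\ge\Pb(|g_i|\ge1)/k$. So, for a small constant $c_2$, the event
\[
\mathcal E=\big\{|p|^2\ge c_2m,\ \ |\ip{h,p}|\le\tfrac\eps2|h||p|\big\}
\]
fails with $\Qb$-probability at most $3e^{-c\eps^2m}$. On $\mathcal E$, every $x\in K_\sigma\cap\Gamma$ satisfies
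\[
\eps\,(|p|-|x-p|)\le|\ip{h,x}|/|h|\le\tfrac\eps2|p|+|x-p|,
\]
so $|x-p|\ge\eps|p|/4$. Since $p$ is a projection onto a convex set containing $x$, also $|t-x|^2\ge|t-p|^2+|x-p|^2$. Substituting $t=g+\theta h$, we get
\[
I(\theta)\le\E_\Qb\big[Z\,(e^{-c\lambda\eps^2m}+\mathbf 1_{\mathcal E^c})\big],\qquad Z=e^{\theta\ip{h,t}-\theta^2|h|^2/2}.
\]
Here $\E_\Qb Z$ is the product in Step 2, so it is at most $1$. By subgaussianity, $\E_\Qb Z^2\le e^{Cc_1^2\eps^2m}$. If $c_1$ is small, Cauchy--Schwarz gives $I(\theta)\le e^{-cm^{1/4}}$. Summing over $\Theta$ and using~\eqref{eq:saddle} proves the second bound.
\end{proof}

\begin{prop}\label{prop:pairs}
We have $\E N(L_n)^2\le m^CM(n)^2$. For $\nu=n+1$, the number $\Bc$ of ordered pairs of tangencies with $|\ip{x_\tau,x_{\tau'}}|>\eps$ satisfies $\E\Bc\le e^{-cm^{1/4}}M(n)^2$.
\end{prop}
\begin{proof}
Take a uniformly random flag $L_0\subset\dots\subset L_n$, and let $\Tc_\nu$ count the tangencies of $L_{\nu-2}\subset L_\nu$. Then $N(L_n)\le2+\frac12(\Tc_n+\Tc_{n-2}+\cdots)$, where the sum runs over $\nu\ge2$. Apply Lemma~\ref{lem:tang} with $\Upsilon(L,h)$ equal to the mean of $N(L+L')$ over an independent uniform subspace $L'$ of dimension $n-\nu$. By Lemma~\ref{lem:plant},
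\[
\E[\Tc_\nu N(L_n)]\le4A_{\nu-1}\,m^CM(n)+e^{-m}.
\]
Summing over $\nu$ gives the first bound. Each pattern has at most two tangencies, and each $x_{\tau'}$ is a limit of interior points of its region. Hence $\Bc\le2\sum_\tau N_{x_\tau}(L)$. The second bound follows from the same two lemmas and $A_n\le M(n+1)\le CM(n)$.
\end{proof}

\subsection{Completing the proof}
Near-orthogonality implies that a random half-space meets different regions almost independently.

\begin{prop}\label{prop:half}
Let $L=L_{n+1}$ and let $u$ be a standard Gaussian vector in $L$. Then
\[
\E\big|N^+(L,u)-\E[N^+(L,u)\mid L]\big|\le Cm^{-1/32}M(n).
\]
\end{prop}
\begin{proof}
Let $u'$ be a second, independent Gaussian vector in $L$. Define $V:L\to\R^2$ by $Vx=(\ip{u,x},\ip{u',x})$, and consider the tangencies of $\ker V\subset L$. By~\eqref{eq:ratio}, $\E\Tc\le2M(n+1)\le CM(n)$. With $\eta=m^{-1/32}$, put
\[
u_\vartheta=u\cos\vartheta+u'\sin\vartheta,\qquad Y=\frac1\eta\int_0^\eta N^+(L,u_\vartheta)\,d\vartheta.
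\]
Given $L$, the variables $Y$ and $N^+(L,u)$ have the same mean. A region fails to be counted at $\vartheta$ exactly when $\ip{u_\vartheta,x}\le0$ on all its extreme rays. The set of such $\vartheta$ is either empty or an arc whose two ends are determined by the two tangencies of the region. By rotation invariance, the expected number of ends in $[0,\eta]$ is $\eta\,\E\Tc/(2\pi)$. Thus
\begin{equation}\label{eq:window}
\E|Y-N^+(L,u)|\le C\eta M(n).
\end{equation}

Given $L$, the variable $Y$ is a Lipschitz function of the angles $\arg Vx$, where $x$ runs over the unit vectors on finitely many extreme rays. The gradient of $\arg Vx$ with respect to $V$ is $ex^\top/|Vx|$, where $e$ is a unit vector orthogonal to $Vx$. Hence $Y\in W^{1,1}$, and almost everywhere
\[
\eta\nabla Y=\sum_\tau\xi_\tau\,e_\tau x_\tau^\top,\qquad\xi_\tau=1/|Vx_\tau|,\quad|e_\tau|\le1.
\]
An extreme ray $x$ gives a tangency exactly when $e^\top V$ has constant sign on its region. This event depends only on the direction of $Vx$ and on the restriction of $V$ to $x^\perp$. It is therefore independent of $|Vx|$, which has density $re^{-r^2/2}$. Consequently
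\[
\E\sum_\tau\xi_\tau\le2\,\E\Tc,\qquad\E\sum_\tau\xi_\tau\mathbf 1_{\xi_\tau>m}\le\E\Tc/m .
\]
The sum of the terms of $\eta\nabla Y$ with $\xi_\tau\le m$ has squared Euclidean norm at most $\eps(\sum_\tau\xi_\tau)^2+m^2\Bc$. By Proposition~\ref{prop:pairs},
\[
\eta\,\E|\nabla Y|\le(2\sqrt\eps+1/m)\,\E\Tc+m\sqrt{\E\Bc}\le Cm^{-1/16}M(n).
\]
Pisier's inequality, applied conditionally on $L$, and~\eqref{eq:window} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume that $m$ is large. If $n>\mu m+\sqrt m\log m$, then Hoeffding's inequality gives $\E N\ge\sum_{j<n}A_j\ge(1-1/m)k^m$. Since $N\le k^m$, the claim follows. So let $n$ lie in the central range.

Consider first a layer without biases. Let $G'$ arise from $G$ by resampling one column, and put $L=\im G+\im G'$. This is a uniform subspace of dimension $n+1$. Given $L$, each of $\im G$ and $\im G'$ is a uniform hyperplane in it. By~\eqref{eq:halves} and Proposition~\ref{prop:half}, both $N(\im G)$ and $N(\im G')$ are within $Cm^{-1/32}M(n)$, in $L^1$, of the same function of $L$. Since $f$ is invariant under rotations of $\R^n$, it follows that $\|f-\mathsf P_vf\|_1\le Cm^{-1/32}$ for every $v$. Hence, for every integer $s\ge1$,
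\[
\|f-\mathsf P^sf\|_1\le Cs\,m^{-1/32}.
\]
By~\eqref{eq:op4}, $\mathsf P$ has norm at most $1-c$ on $\Hc_r$ for all $r>\delta_1m$. Propositions~\ref{prop:low} and~\ref{prop:pairs} therefore give
\[
\|\mathsf P^sf-1\|^2\le C/m+(1-c)^{2s}m^C .
\]
Taking for $s$ a large multiple of $\log m$ yields $\|f-1\|_1\le Cm^{-1/32}\log m\le Cm^{-1/40}$.

With biases, $N$ is distributed as $N^+(L,u)$ in Proposition~\ref{prop:half}. By that proposition and~\eqref{eq:halves}, it is within $Cm^{-1/32}M(n)$, in $L^1$, of
\[
\tfrac12N(L)+\tfrac12\E[N(L\cap u^\perp)\mid L].
\]
The case without biases, in dimensions $n+1$ and $n$, shows that this is within $Cm^{-1/40}\E N$ of $\E N=\frac12(M(n+1)+M(n))$.
\end{proof}

\section{Counting linear regions by sampling}
Theorem~\ref{thm:main} already gives a polynomial-time estimate with relative error $o(1)$ for almost all layers: expand $a(z)^m$ and evaluate~\eqref{eq:mean}. To reach a prescribed accuracy we must look at the weights. For wide layers, \eqref{eq:geometric} shows that it is enough to look at a few units at a time.

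We return to the notation of Section~\ref{sec:groups}. Let $N_{\le p}$ be the part of the Hermite expansion of $N$ that involves at most $p$ units. By inclusion--exclusion,
\[
N_{\le p}=\sum_{|S|\le p}\pi_{|S|}\,\E[N\mid G_S],\qquad\pi_\ell=\sum_{i=0}^{p-\ell}(-1)^i\binom{m-\ell}i .
\]
Algorithm~\ref{alg} estimates each conditional expectation through~\eqref{eq:cond}. We count real arithmetic operations and Gaussian samples, and regard $a_0,\dots,a_d$ as stored constants.

\begin{algorithm}
\caption{Counting regions from small groups of units}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} parameter matrix $G$, order $p$, sample size $J$
\For{each $S\subseteq[m]$ with $|S|\le p$}
\State Sample standard Gaussian vectors $g_1,\dots,g_J\in\R^\nu$ and set $Y_S:=0$.
\For{each $j\in[J]$ and $\sigma\in[k]^S$}
\State Find the dimension $i$ of the smallest face of $R_\sigma$ containing the projection of $g_j$.
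\State $Y_S:=Y_S+M(i,m-|S|)/J$
\EndFor
\EndFor
\State \textbf{Output:} $\hat N=\sum_S\pi_{|S|}Y_S$
\end{algorithmic}
\end{algorithm}

Line 5 needs no linear programming. The cone $R_\sigma$ has at most $dp+1$ constraints. For each subset of fewer than $\nu$ of them, we project $g_j$ onto the subspace where they are tight, and check the signs of the multipliers and of the other constraints. If no subset passes, then $i=0$, and $M(0,\cdot)=0$.

\begin{thrm}\label{thm:alg}
Suppose $\rho=C_0n/m\le\frac1{16}$. There is a set of layers, of probability at least $1-4\sqrt\rho$, on which the following holds for every $\zeta\in(0,1)$. With suitable $p$ and $J$, Algorithm~\ref{alg} satisfies $|\hat N-N|\le\zeta N$ with probability at least $3/4$, and runs in time
\[
m^{C}\,(4/\zeta)^{C\log m/\log(1/\rho)} .
\]
In particular, if $m\ge n^{1+c}$ for a fixed $c>0$, it is a fully polynomial randomized approximation scheme on a set of layers of probability $1-o(1)$.
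\end{thrm}
\begin{proof}
By~\eqref{eq:geometric}, $\E(N-N_{\le p})^2\le2\rho^{p+1}(\E N)^2$. Chebyshev's inequality and a union bound show that, with probability at least $1-4\sqrt\rho$,
\[
|N-N_{\le p}|\le\rho^{(p+1)/4}\,\E N\qquad\text{for all }p\ge0 .
\]
Also $N=N_{\le\nu-1}$ almost surely, by Proposition~\ref{prop:groups}. Fix a layer with these properties. The case $p=0$ gives $N\ge\E N/2$. Choose
\[
p=\min\Big(\nu-1,\ \Big\lfloor\frac{4\log(4/\zeta)}{\log(1/\rho)}\Big\rfloor\Big),\qquad J=\big\lceil256\,k^{2p}(m+1)^{4p}/\zeta^2\big\rceil .
\]
Then $|N-N_{\le p}|\le\zeta\,\E N/4$. By~\eqref{eq:cond}, $Y_S$ is an unbiased estimate of $\E[N\mid G_S]$. It is an average of $J$ independent terms in $[0,2k^p\E N]$. The number of sets $S$ and the numbers $|\pi_\ell|$ are at most $(m+1)^p$. So $\hat N$ has mean $N_{\le p}$ and standard deviation at most $\zeta\,\E N/8$. With probability at least $3/4$ we get $|\hat N-N|\le\zeta\,\E N/2\le\zeta N$. The running time is at most $m^{C(p+1)}/\zeta^2$, which gives the stated bound.
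\end{proof}

\section{Conclusion}
The number of linear regions of a Gaussian maxout layer is asymptotically deterministic in every input dimension. It is given by Cover's formula with $1+z$ replaced by the angle polynomial of a regular simplex. The fact that makes this possible for every rank is Proposition~\ref{prop:shift}: shifting the arguments of a unit makes near-ties rarer, so planting one region cannot attract many others.

Several questions remain open. We treat fixed rank and Gaussian parameters only. The exponent $1/40$ is surely not optimal, and Proposition~\ref{prop:low} suggests that the relative fluctuations are $O(m^{-1/2})$. Finally, our approximation scheme is only quasi-polynomial when $m$ is a large constant multiple of $n$, and for narrower layers we obtain only the accuracy of Theorem~\ref{thm:main}.

\end{document}
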